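# Linked Mixed-Integer Models for Piecewise Linear Functions: Rounds of Cuts versus Integer Variables

Claude

*Autonomous unpublished manuscript*

Linking Mixed Integer Programming (MIP) models of several piecewise linear functions through their common argument gives a model of the sum that need not be sharp. We ask how many rounds of split cuts restore sharpness. For continuous univariate functions on $K$ common segments and $1\le r\le\log_2K$, we prove that $\Theta(rK^{1/r})$ integer variables per function are sufficient, and in the worst case necessary, for $r$ rounds to do so. The lower bound holds for all mixed-integer convex models. For functions on a common triangulation in $\mathbb R^n$, the multiple choice model needs at most $n+2$ rounds, and on some triangulations at least $n/2$. On the Union Jack triangulation of $[0,2^\ell]^n$ it needs at most $1+\lceil\log_2n\rceil$ rounds, whereas the logarithmic model with the reflected Gray code can keep its entire integrality gap for $n(\ell-1)$ rounds.

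*Key words:* Mixed Integer Programming, Piecewise Linear Functions, Model Linkage, Split Cuts

## 1. Introduction

Optimization problems often contain several piecewise linear terms with the same argument, such as the costs of two arcs in series, or a variable cost and a fixed charge. The simplest treatment is to model each term by itself and let the models share the argument. Jeroslow and Lowe (1985) call this *model linkage*. It can destroy sharpness, the property that the Linear Programming (LP) relaxation gives the convex envelope of the function.

Vielma et al. (2008) compare six models for piecewise linear functions and show that all of them give the same LP bound. They also observe that a solver's preprocessing and cuts improve this bound by different amounts. For linked models they coordinate the variables by hand, and they report knowing no effective way to do this for their logarithmic model. These observations suggest a question that, to our knowledge, has not been studied: can general purpose cuts do the coordination, and how does the work depend on the model?

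We measure the work in rounds of split cuts (Cook et al. 1990). For univariate functions with $K$ segments, the four models with about $K$ binary variables need a single round. The logarithmic model needs $\log_2K$ rounds in the worst case, for $K$ a power of two, and may make no progress before the last one. Our main result shows that such a loss is unavoidable. For $1\le r\le \log_2K$, finishing in $r$ rounds requires $\Omega(rK^{1/r})$ integer variables for some functions, however the individual models are built. A locally ideal model attains this bound. For nonseparable functions on a common triangulation, we show that the disaggregated models need a number of rounds bounded by the dimension plus two, regardless of the number of pieces.

The closest earlier work concerns binarizations of bounded integer variables. Bonami and Margot (2015) show that two rounds on the unary binarization solve problems with two integer variables. Dash et al. (2018) prove that unimodular binarizations have the strongest split closures, and Aprile et al. (2021) compute sequential convexification ranks for the classical binarizations. These results do not give a trade-off between rounds and integer variables that holds for all models. Bodur et al. (2017) show that every mixed 0-1 set has an extended formulation on which one round suffices. This is consistent with our lower bound, because their extension is built from the whole set, whereas a linkage is assembled from separate models.

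Section 2 defines the rank of a linkage and Section 3 describes the models. Section 4 states the results for continuous functions, Section 5 extends some of them to lower semicontinuous functions, and Section 6 concludes. The appendices contain an example and the proofs.

## 2. Linking Models of Piecewise Linear Functions

Throughout, $D\subset\mathbb R^n$ is an $n$-dimensional polytope. A *triangulation* $\mathcal P$ of $D$ is a finite family of $n$-simplices with union $D$, any two of which meet in a common, possibly empty, face. Its vertex set is $\mathcal V$. We identify a continuous function that is affine on each simplex with its vector of values in $\mathbb R^{\mathcal V}$, and we denote its gradient on $P\in\mathcal P$ by $m_P$. For $g\in\mathbb R^{\mathcal V}$, the vector of positive parts is $g^+$.

A *model* of $f:D\to\mathbb R$ is a convex set $Q\subset\mathbb R^n\times\mathbb R\times\mathbb R^p\times\mathbb R^q$ such that

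$$(x,z)\in\operatorname{epi}(f)\iff (x,z,\xi,y)\in Q\ \text{ for some }\xi\in\mathbb R^p,\ y\in\mathbb Z^q. \tag{1}$$

It is a *binary linear* model if $Q$ is a polyhedron on which $0\le y\le1$. The *linkage* of models $Q_1,\dots,Q_m$ of $f_1,\dots,f_m$ is the model of $f_1+\dots+f_m$ given by

$$R:=\Big\{\big(x,z,(z^i,\xi^i,y^i)_{i=1}^m\big):\ z=\sum_{i=1}^m z^i,\quad (x,z^i,\xi^i,y^i)\in Q_i\ \ \forall i\Big\}. \tag{2}$$

A *split* is an affine function $\phi$ of the integer variables whose coefficients and constant term are integers. It may involve variables from several models. For a convex set $C$ let

$$C^\phi:=\operatorname{conv}\{u\in C:\phi(u)\le0\text{ or }\phi(u)\ge1\},\qquad C^{(0)}:=C,\qquad C^{(r+1)}:=\bigcap_\phi\big(C^{(r)}\big)^\phi. \tag{3}$$

**Definition 1 (Rank of a Linkage).** The *rank* of $R$ is the least $r$ for which the projection of $R^{(r)}$ onto $(x,z)$ equals $\operatorname{conv}(\operatorname{epi}(f_1+\dots+f_m))$. It is infinite if there is no such $r$.

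The projection always contains this convex hull. We use two standard properties, both of which follow from (3) by induction.

**S1.** Let $A$ be an affine map with $A(C)\subset C'$, such that each integer variable of $Au$ is an integral affine function of the integer variables of $u$. Then $A(C^{(r)})\subset C'^{(r)}$.

**S2.** If $F$ is a face of $C$, then $C^{(r)}\cap F=F^{(r)}$.

## 3. Mixed Integer Programming Models

We keep the names used by Vielma et al. (2008). Each model below has *weights*. By this we mean a vector $\lambda\in\mathbb R^{\mathcal V}$, depending affinely on the variables, that satisfies

$$\lambda\ge0,\qquad\sum_{v\in\mathcal V}\lambda_v=1,\qquad\sum_{v\in\mathcal V}\lambda_vv=x,\qquad\lambda\cdot f\le z \tag{4}$$

on the whole relaxation. We write $\lambda(U):=\sum_{v\in U}\lambda_v$.

### 3.1. Models with a binary variable for each simplex

The disaggregated convex combination model, DCC, has a variable $\lambda_{P,v}\ge0$ for each simplex $P$ and each vertex $v$ of $P$. It consists of (4) and

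$$\lambda_v=\sum_{P\ni v}\lambda_{P,v},\qquad\sum_{v}\lambda_{P,v}=y_P,\qquad\sum_{P}y_P=1. \tag{5}$$

The multiple choice model, MC, arises from the substitution $x^P=\sum_v\lambda_{P,v}v$.

The incremental model, Inc, requires simplices $P_1,P_2,\dots$ with vertices $v_i^0,\dots,v_i^n$ such that $v_{i-1}^n=v_i^0$. It arises from the substitution $y_i=\sum_{k>i}y_{P_k}$, $\delta_i^n=\lambda_{P_i,v_i^n}+y_i$, and $\delta_i^j=\lambda_{P_i,v_i^j}$ for $0<j<n$.

Both substitutions are invertible and preserve integrality in both directions. By S1, all our statements about DCC also hold for MC and Inc.

The convex combination model, CC, consists of (4) together with $y\ge0$, $\sum_Py_P=1$ and $\lambda_v\le\sum_{P\ni v}y_P$.

### 3.2. Multilevel and logarithmic models

Let $n=1$ and suppose there are $K\le b^r$ segments, where $b\ge2$. We define lists $\Gamma_h$ of binary words recursively. The list $\Gamma_0$ contains only the empty word. The list $\Gamma_h$ consists of $b$ copies of $\Gamma_{h-1}$, taken alternately forward and backward, with the prefix $1^{j-1}0^{b-j}$ attached to the words of the $j$-th copy. Thus $\Gamma_h$ has $b^h$ distinct words of length $h(b-1)$, and consecutive words differ in one position.

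Label the segments from left to right by the first $K$ words of $\Gamma_r$. Let $V_s^a$ be the set of vertices all of whose incident segments have the digit $a$ in position $s$. The *multilevel model* $\mathrm{ML}(b,r)$ consists of (4) and

$$\lambda(V_s^1)\le y_s\le1-\lambda(V_s^0)\qquad\forall s\in\{1,\dots,r(b-1)\}. \tag{6}$$

For binary $y$, a vertex can have positive weight exactly when $y$ labels a segment incident to it, so the model is valid. It is an independent branching formulation and hence is locally ideal, meaning that $y$ is integral at every extreme point (Vielma and Nemhauser 2011). Gray codes of more than minimum length also appear in Lyu et al. (2023).

For $b=2$ we obtain the logarithmic model, Log, with the reflected Gray code. The disaggregated logarithmic model, DLog, keeps the variables $\lambda_{P,v}$ and sets $y$ to the corresponding weighted average of the labels. We use the reflected code for both models.

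For even $K$, the Union Jack triangulation $J_1$ of $[0,K]^n$ consists of the simplices obtained by starting at a point with odd coordinates and changing each coordinate once by $\pm1$, in any order. On $J_1$, Log imposes (6) on each coordinate. For each $i<j$ it also has a binary variable $y_{ij}$ with

$$\lambda(\{v:v_i\text{ even},\,v_j\text{ odd}\})\le y_{ij}\le1-\lambda(\{v:v_i\text{ odd},\,v_j\text{ even}\}). \tag{7}$$

## 4. Ranks of Linked Formulations

Consider a linkage $R$ of models with weights $\lambda^1,\dots,\lambda^m$ on a common triangulation. We call $g\in\mathbb R^{\mathcal V}$ *coordinated* on $C\subset R$ if $\lambda^1\cdot g=\dots=\lambda^m\cdot g$ throughout $C$. The coordinated functions form a linear space containing the affine functions. If all functions are coordinated on $R^{(r)}$, then the weights agree there, and (4) shows that the rank is at most $r$.

We say that model $i$ *can branch on* $g$ within $C$ if there is a split $\phi$ with the following property on $C$. The weights $\lambda^i$ are supported on $\{g\le0\}$ whenever $\phi\le0$, and on $\{g\ge0\}$ whenever $\phi\ge1$. CC and DCC can branch on every $g$ that does not change sign on any simplex: let $\phi$ be the sum of $y_P$ over the simplices on which $g\ge0$.

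**Lemma 1.** *Let $C\subset R$ be convex. If $g$ is coordinated on $C$ and every model can branch on $g$ within $C$, then $g^+$ is coordinated on $C^{(1)}$.*

All proofs are in Appendix EC.2, and Appendix EC.1 illustrates the lemma.

### 4.1. Univariate functions

For the larger models one round is enough, even when the breakpoints are unrelated.

**Theorem 1.** *Let $f_1,\dots,f_m$ be continuous piecewise linear functions on an interval, each with its own breakpoints. Any linkage of CC or DCC models of these functions has rank at most one.*

On common segments, we can save binary variables by spending more rounds.

**Theorem 2.** *For any number of continuous functions on the same $K\le b^r$ segments, the linkage of their $\mathrm{ML}(b,r)$ models has rank at most $r$.*

### 4.2. A lower bound for all models

To show that this exchange is optimal we link $f$ with $-f$. The sum is zero, so the cuts only have to establish $z\ge0$. The next theorem allows general integer variables, nonlinear convex constraints, any number of continuous variables, and models designed for the particular $f$.

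**Theorem 3.** *Let $\mathcal P$ be a triangulation with $N$ vertices. The following holds for every $f\in\mathbb R^{\mathcal V}$ outside a finite union of proper subspaces, and in particular for some $f\in\mathbb Z^{\mathcal V}$. If a linkage of models of $f$ and $-f$ has $q$ integer variables in total and rank at most $r$, then*

$$n\binom{q+r}{r}\ge N-1. \tag{8}$$

The proof shows that $r$ rounds can succeed only if the gradient of $f$ is a polynomial of degree at most $r$ in the integer variables. Together, Theorems 2 and 3 determine the univariate trade-off up to an absolute constant.

**Corollary 1.** *Fix a subdivision of an interval into $K$ segments and an integer $r$ with $1\le r\le\log_2K$. Let $q^*$ be the least number such that any two continuous functions on these segments have models, with at most $q^*$ integer variables each, whose linkage has rank at most $r$. Then*

$$\tfrac1{28}\,rK^{1/r}\le q^*\le rK^{1/r}.$$

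In particular, any family of models with $O(\log K)$ integer variables needs $\Omega(\log K)$ rounds in the worst case.

### 4.3. Nonseparable functions

For DCC the rank does not grow with the number of simplices or the number of functions.

**Theorem 4.** *Let $f_1,\dots,f_m$ be continuous and affine on the simplices of one triangulation $\mathcal P$.*

*(a) If $\mathcal P=J_1$, any linkage of their CC or DCC models has rank at most $1+\lceil\log_2n\rceil$.*

*(b) For arbitrary $\mathcal P$, the linkage of their DCC models has rank at most $n+2$.*

Theorem 3 concerns exact sharpness and does not say how much of the gap remains. For Log, all of it can remain, even for a function with values in $[0,1]$.

**Theorem 5.** *Let $\mathcal P$ be the triangulation $J_1$ of $[0,2^\ell]^n$, where $\ell\ge1$. Define $f$ on the vertices by $f(v):=\big(v_1+\sum_{i\ge2}\lfloor v_i/2\rfloor\big)\bmod2$, and let $R$ be the linkage of the Log models of $f$ and $-f$. The mixed-integer minimum of $z$ is $0$, but*

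$$\min\{z:u\in R^{(r)}\}=-1\qquad\text{for }0\le r\le n(\ell-1).$$

*For $n=1$ the same holds for DLog, and the worst-case rank of each of the two models is exactly $\ell$.*

The linear dependence on $n$ in Theorem 4(b) is necessary.

**Theorem 6.** *For every $n$ there is a triangulation of a polytope in $\mathbb R^n$, other than a single simplex, on which the linkage of the DCC models of $f$ and $-f$ has rank at least $\lceil n/2\rceil$ for every non-affine $f\in\mathbb R^{\mathcal V}$.*

Finally, suppose that size is unrestricted, so that simplices may be subdivided. Then the rank distinguishes separable from nonseparable functions. Call $f$ a *ridge sum* if $f(x)=\sum_jg_j(a_j\cdot x)$ for finitely many vectors $a_j$ and continuous piecewise linear univariate functions $g_j$. For example, $\max\{0,x_1,x_2\}$ is not a ridge sum on $[-1,1]^2$, because its creases end in the interior.

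**Theorem 7.** *Let $f$ be continuous and piecewise linear on $D$. Let $\rho(f)$ be the least rank of a linkage of binary linear models of $f$ and $-f$. Then $\rho(f)\le1$ if and only if $f$ is a ridge sum, and $\rho(f)=2$ otherwise.*

The bound $\rho(f)\le2$ uses Theorem 1 of Brunck et al. (2026), which states that every continuous piecewise linear function on $\mathbb R^n$ is computed exactly by a ReLU network with two hidden layers. None of our other results depends on it.

## 5. Extension to Lower Semicontinuous Functions

Suppose that $f$ is lower semicontinuous and affine on the relative interior of every face of $\mathcal P$. Following Vielma et al. (2008), we extend DCC by using one binary variable for each nonempty face $P$. The cost of $\lambda_{P,v}$ is the limit of $f$ at $v$ from the relative interior of $P$.

**Proposition 1.** *For such functions on a common triangulation, the linkage of their extended DCC models satisfies both bounds of Theorem 4. If $n=1$, its rank is at most one.*

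In particular, one round repairs the linkage of these models for a continuous cost $f_C$ and a fixed charge step function $f_J$ on the same breakpoints.

The inequality $\lambda\cdot f\le z$ in (4) matters here. The hand-coordinated model CC Coord, which is (23) in Vielma et al. (2008), does not imply it. Contrary to Proposition 2 of that manuscript, CC Coord is not always sharp. Take breakpoints $0,1,2,3$, let $f_C(x)=(x-2)^+$, and let $f_J$ be $0$ on $[0,1]$ and $1$ on $(1,3]$. Then $f_C(x)+f_J(x)\ge x-1$ everywhere. However, in the notation of that model, $\lambda_2=\lambda_3=w_1=w_3=1/2$ is feasible for the relaxation and gives $(x,z)=(5/2,1)$. Adding $\lambda\cdot(f_C+f_J)\le z$ makes the model sharp.

## 6. Conclusions

Models with the same LP bound can differ greatly in how quickly split cuts coordinate them. For univariate functions we determined the trade-off between integer variables and rounds up to a constant factor. For nonseparable functions on a common triangulation, the worst-case rank of DCC, MC and Inc is linear in the dimension and independent of the number of pieces.

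Our results concern complete rounds of cuts, so they do not predict the running time of a solver. We have not shown that Theorem 3 is tight for $n\ge2$, or that the growth with $n$ in Theorem 4(a) is necessary.

# Appendices

## EC.1. Example

Let $f$ take the values $0,1,0,1,0$ at $0,1,2,3,4$, and link $f$ with $-f$. The weights

$$\lambda^1=(\tfrac14,0,\tfrac12,0,\tfrac14),\qquad\lambda^2=(0,\tfrac12,0,\tfrac12,0)$$

give $x=2$ and $z=-1$. In Log, with all binary variables equal to $1/2$, this point survives one round by the proof of Theorem 5.

In Inc, Lemma 1 coordinates $(x-1)^+$, $(x-2)^+$ and $(x-3)^+$ in one round. This forces $z\ge0$, because $f(x)=x-2(x-1)^++2(x-2)^+-2(x-3)^+$.

## EC.2. Proofs

By S1, to prove that $m$ weight vectors agree on $R^{(r)}$ it suffices to treat the linkage of each pair of models.

*Proof of Lemma 1.* Let $\phi$ be the split with which model $i$ branches on $g$, and consider any $j$. If $\phi\le0$, then $\lambda^i\cdot g^+=0\le\lambda^j\cdot g^+$. If $\phi\ge1$, then $\lambda^i\cdot g^+=\lambda^i\cdot g=\lambda^j\cdot g\le\lambda^j\cdot g^+$. Hence $\lambda^i\cdot g^+\le\lambda^j\cdot g^+$ on $C^{(1)}$. Exchanging $i$ and $j$ gives equality. □

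*Proof of Theorem 1.* Assume $D=[0,1]$. Let $V_i$ be the breakpoints of $f_i$, including $0$ and $1$, and put $c_i(t):=\sum_{v\in V_i}\lambda^i_v(v-t)^+$. By Jensen's inequality, $c_i(t)\ge(x-t)^+$.

Let $t\in V_i$ and write $t=\theta t'+(1-\theta)t''$ with $\theta,t',t''\in[0,1]$. On either side of the split with which model $i$ branches on $x-t$, we have for all $j,k$

$$c_i(t)=(x-t)^+\le\theta(x-t')^++(1-\theta)(x-t'')^+\le\theta c_j(t')+(1-\theta)c_k(t'').$$

The inequality between the outer terms is linear in the weights, so it holds on $R^{(1)}$.

Fix a point of $R^{(1)}$. Taking $t'=t''=t$ shows that $c(t):=c_i(t)$, for $t\in V_i$, is well defined on $V:=\bigcup_iV_i$. The general inequality shows that the linear interpolant of $c$ is convex. Its slopes lie in $[-1,0]$, since $c(0)=x$, $c(1)=0$ and $c(t)\ge(x-t)^+$.

Extend $c$ with slope $-1$ to the left and slope $0$ to the right, and let $\mu_v$ be the increase in slope at $v\in V$. Then $\mu$ is a probability vector with $c(t)=\sum_v\mu_v(v-t)^+$, and its mean is $c(0)=x$. Each $f_i$ is a linear combination of $1$ and the functions $(x-t)^+$ with $t\in V_i$, so $\lambda^i\cdot f_i=\mu\cdot f_i$. Therefore $z\ge\mu\cdot\sum_if_i$, and $(x,z)$ lies in the convex hull of the epigraph. □

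*Proof of Theorem 2.* We may assume $m=2$. We may also assume $K=b^r$, because the model for smaller $K$ is contained in the one obtained by appending segments.

A *block of height $h$* is the interval covered by one copy of $\Gamma_h$ in the construction of $\Gamma_r$. For a block $J$, let $F_J$ be the face of $R$ on which both weight vectors are supported in $J$. We prove by induction on the height $h$ that $\lambda^1=\lambda^2$ on $F_J^{(h)}$. For $h=0$ the block is a segment, and $x$ determines the weights.

Let $h\ge1$ and let $[d_{j-1},d_j]$, $j=1,\dots,b$, be the sub-blocks of $J$. For $0<j<b$, the position $s$ that changes at $d_j$ changes at no other vertex of $J$, including its endpoints. By (6), on $F_J$ one of $y_s$ and $1-y_s$ is a quantity $\eta_j$ satisfying

$$\lambda(\{v>d_j\})\le\eta_j\le\lambda(\{v\ge d_j\}). \tag{EC.1}$$

The same inequalities hold with $\eta_0:=1$ and $\eta_b:=0$. Both models can therefore branch on $x-d_j$ within $F_J$. By Lemma 1, all functions $(x-d_j)^+$ are coordinated on $F_J^{(1)}$, and hence so are the functions $(d_j-x)^+$.

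Suppose that $v$ is a vertex in the interior of $J':=[d_{j-1},d_j]$, which requires $h\ge2$. Apply the split $\phi=\eta_{j-1}-\eta_j$ of model 1 to $F_J^{(h-1)}\subset F_J^{(1)}$.

- If $\phi\le0$, then (EC.1) gives $\lambda^1_v\le\phi\le0\le\lambda^2_v$.
- If $\phi\ge1$, then $\lambda^1$ is supported in $J'$. So is $\lambda^2$, because $(x-d_j)^+$ and $(d_{j-1}-x)^+$ are coordinated. By S2 the point lies in $F_{J'}^{(h-1)}$, so $\lambda^1=\lambda^2$ by induction.

Thus $\lambda^1_v\le\lambda^2_v$ on $F_J^{(h)}$, and equality follows by symmetry.

It follows that on $F_J^{(h)}$ the vector $\lambda^1-\lambda^2$ is supported on $\{d_0,\dots,d_b\}$. It is orthogonal to $1$ and to all $(x-d_j)^+$, which span the functions on this set. Hence it is zero. □

The next lemma is the basis of Theorems 3, 6 and 7. It develops the idea that the relevant splits are those with all the given integer points on their two boundary hyperplanes. That idea is implicit in the infinite rank example of Cook et al. (1990) and explicit in the 2-hyperplane property of Basu et al. (2012).

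Let $R$ be convex, and let $H$ be the convex hull of its points with integral $y$. Fix points $u_P\in R$, $P\in\mathcal P$, with integral $y$. For nonempty $T\subset\mathcal P$, let $u_T$ be the average of the $u_P$ with $P\in T$. For a convex set $C\supset H$, define the linear space

$$W(C,T):=\{w:\ w\text{ has zero $y$-components and }u_T\pm\varepsilon w\in C\text{ for some }\varepsilon>0\},$$

and put $W(C,\emptyset):=\{0\}$. If $p\in\operatorname{conv}\{u_P:P\in T\}$, then $u_T=p/|T|+(1-1/|T|)p'$ for some $p'$ in the same convex hull. Therefore

$$p\pm w\in C\ \Longrightarrow\ u_T\pm w/|T|\in C. \tag{EC.2}$$

Call a partition $T=T_0\cup T_1$ *thin* if some split satisfies $\phi(u_P)=i$ for all $P\in T_i$, $i=0,1$. One part may be empty.

**Lemma EC.1.** *If $w\in W(R^{(r)},T_0)+W(R^{(r)},T_1)+W(H,T)$ for every thin partition of $T$, then $w\in W(R^{(r+1)},T)$.*

*Proof.* The partition with an empty part gives $w\in W(R^{(r)},T)$. For each thin partition, fix a decomposition $w=w_0+w_1+w_2$ as in the hypothesis. There are finitely many partitions, so one $\varepsilon>0$ works in the definition of $W$ for $w$ and for all these summands.

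Fix a split $\phi$ and put $C:=(R^{(r)})^\phi\supset H$. We show that $u_T\pm\varepsilon w/(3|T|)\in C$, which suffices because the step does not depend on $\phi$.

**Case 1: $\phi(u_P)\in\{0,1\}$ for all $P\in T$.** Consider the thin partition defined by $\phi$. For each nonempty part, the points $u_{T_i}\pm\varepsilon w_i$ lie in $R^{(r)}$ and have $\phi=i$, so they lie in $C$. Also $u_T\pm\varepsilon w_2\in H\subset C$. Apply (EC.2) to each summand and average.

**Case 2: otherwise.** Choose $P\in T$ maximizing $M:=|\phi(u_P)-\frac12|$, so that $M\ge\frac32$. The point $p:=(2u_P+u_T)/3$ satisfies $|\phi(p)-\frac12|\ge(2M-M)/3\ge\frac12$. The points $p\pm\varepsilon w/3$ lie in $R^{(r)}$ and have the same value of $\phi$ as $p$, so they lie in $C$. Apply (EC.2). □

*Proof of Theorem 3.* Let $R$ be a linkage of models of $f$ and $-f$, for the moment with $f\in\mathbb R^{\mathcal V}$ arbitrary.

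For $P\in\mathcal P$ and $y\in\mathbb Z^q$, let $X_{P,y}$ be the set of $x\in P$ that extend to a point of $R$ with this $y$, with $z^1=f(x)$ and with $z^2=-f(x)$. These countably many convex sets cover $P$. Hence one of them, say for $y=\hat y_P$, contains an $n$-simplex. Lifting the vertices of that simplex to $R$ and interpolating gives an affine map $\sigma_P$ from the simplex into $R$. Let $x_P$ be the barycenter of the simplex and put $u_P:=\sigma_P(x_P)$.

For $s=(s_P)_{P\in\mathcal P}$ with $s_P\in\mathbb R^n$, define a direction $w(s)$ as follows. Its $(z^1,\xi^1)$-components are those of $\sum_PA_Ps_P$, where $A_P$ is the linear part of $\sigma_P$. Its $z$-component equals its $z^1$-component, which is $\sum_Pm_P\cdot s_P$. All other components are zero. The map $s\mapsto w(s)$ is linear.

For $T\subset\mathcal P$, let $\Psi_r(T)$ be the set of functions $\psi:T\to\{0,1\}$ of the form $\psi(P)=\pi(\hat y_P)$, where $\pi$ is a polynomial of degree at most $r$. We claim that

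$$s\text{ is supported on }T\ \text{ and }\ \sum_{P\in T}\psi(P)s_P=0\ \ \forall\psi\in\Psi_r(T)\quad\Longrightarrow\quad w(s)\in W(R^{(r)},T). \tag{EC.3}$$

For $r=0$ the hypothesis says that $\sum_Ps_P=0$. The model 1 part of $u_T\pm\varepsilon w(s)$, including $x$, is then the average of the model 1 parts of the points $\sigma_P(x_P\pm\varepsilon|T|s_P)$, $P\in T$. The model 2 part is unchanged. So the point lies in $R$ for small $\varepsilon$.

Now suppose that $s$ satisfies the hypothesis for $r+1$. Let $\phi$ define a thin partition of $T$, and let $s^0$ and $s^1$ be the restrictions of $s$ to its parts. If $\pi$ defines a member of $\Psi_r(T_1)$, then $\phi\pi$ defines a member of $\Psi_{r+1}(T)$ that agrees with it on $T_1$ and vanishes on $T_0$. Hence $s^1$ satisfies the hypothesis for $r$ on $T_1$. Using $(1-\phi)\pi$, so does $s^0$ on $T_0$. By induction, $w(s)\in W(R^{(r)},T_0)+W(R^{(r)},T_1)$, and Lemma EC.1 proves (EC.3).

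Suppose the rank is at most $r$. Then $z\ge0$ on $R^{(r)}$, while $z=0$ at $u_{\mathcal P}$. So $\sum_Pm_P\cdot s_P=0$ for every $s$ satisfying the hypothesis of (EC.3) with $T=\mathcal P$. Equivalently, each of the $n$ coordinates of $P\mapsto m_P$ lies in the span of $\Psi_r(\mathcal P)$. This span is generated by 0-1 vectors and has dimension at most $\binom{q+r}{r}$.

Only finitely many subspaces $A\subset\mathbb R^{\mathcal P}$ are generated by 0-1 vectors. Since $D$ is connected, the gradients determine $f$ up to a constant. The functions whose partial derivatives all lie in $A$ therefore form a subspace of $\mathbb R^{\mathcal V}$ of dimension at most $n\dim A+1$. Exclude this subspace whenever $n\dim A<N-1$, in which case it is proper. Every remaining $f$ satisfies (8). Finally, finitely many proper subspaces cannot cover $\mathbb Z^{\mathcal V}$. □

*Proof of Corollary 1.* The upper bound is Theorem 2 with $b=\lceil K^{1/r}\rceil$.

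For the lower bound put $q=2q^*$. Theorem 3 gives $\binom{q+r}{r}\ge K\ge2^r$, so $q>0$. If $q\le r/4$, then

$$\binom{q+r}{q}\le\big(e(1+r/q)\big)^q\le(5e)^{r/4}<2^r,$$

because the second expression increases with $q$. Hence $q>r/4$, and $K\le(e(q+r)/r)^r\le(5eq/r)^r$. This gives $q^*\ge rK^{1/r}/(10e)$. □

*Proof of Theorem 4.* **Part (a).** The function $x_i-d$ does not change sign on a simplex when $d$ is an integer. By Lemma 1, every function of a single coordinate is coordinated on $R^{(1)}$.

For $k\in\{0,\dots,K\}$, let $t_k$ be the indicator on $\{0,\dots,K\}$ of $\{k\}$ if $k$ is odd, and of $\{k-1,k,k+1\}$ if $k$ is even. These functions form a basis, and none of them increases when its argument moves from an odd integer to an adjacent even one.

Fix $k_1,\dots,k_n$ and put $g_I(v):=\prod_{i\in I}t_{k_i}(v_i)$ for $I\subset\{1,\dots,n\}$. List the vertices of a simplex of $J_1$ in the order in which they are generated. Along this list every $g_I$ is a non-increasing 0-1 sequence. So $g_I-g_{I'}$ does not change sign on any simplex. Moreover,

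$$g_{I\cup I'}=\min\{g_I,g_{I'}\}=g_I-(g_I-g_{I'})^+.$$

By Lemma 1 and induction, $g_I$ is coordinated on $R^{(1+h)}$ whenever $|I|\le2^h$. This doubling is the usual construction of a maximum in a ReLU network (Arora et al. 2018). The products over all $n$ coordinates span $\mathbb R^{\mathcal V}$, which proves (a).

**Part (b).** Let $m=2$. For $u\in R^{(r+1)}$ and $S\subset\mathcal P$, the split $\sum_{P\in S}y_P^i$ expresses $u$ as a convex combination of points $u',u''\in R^{(r)}$. Model $i$ uses only simplices in $S$ at $u'$, and only simplices outside $S$ at $u''$. We omit a point whose coefficient is zero. Every weight that vanishes at $u$ then vanishes at $u'$ and $u''$. We call this *decomposing $u$ by $S$ in model $i$*.

(i) *If $u\in R^{(1)}$ and one weight vector is supported on the vertices of a simplex $P$, then $\lambda^1=\lambda^2$.*

Say this vector is $\lambda^1$, and let $\lambda^2_{P',v}>0$. Decompose by $\{P'\}$ in model 2. At $u'$, the argument lies in the common face $P\cap P'$ and has a positive barycentric coordinate for $v$ in $P'$. So $v$ is a vertex of $P$. Both weight vectors are thus supported on the vertices of $P$, and they are equal.

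(ii) *If $u\in R^{(2)}$ and $\lambda^1_v=0$, then $\lambda^2_v=0$.*

If $\lambda^2_{P',v}>0$, decompose by $\{P'\}$ in model 2. By (i), $\lambda^1_v=\lambda^2_v>0$ at $u'$, so $\lambda^1_v>0$ at $u$.

(iii) *Let $\tau$ be a set of $k\le n$ vertices. If $u\in R^{(n+2-k)}$ and model 1 uses only simplices containing $\tau$, then $\lambda^1=\lambda^2$.*

We use downward induction on $k$. For $k=n$, at most two simplices contain $\tau$. Decompose by one of them in model 1 and apply (i) to both points.

For $k<n$, take a vertex $v\notin\tau$ and decompose in model 1 by the simplices containing $v$. At $u'$ the weights agree, by induction applied to $\tau\cup\{v\}$. At $u''\in R^{(2)}$ we have $\lambda_v^1=0$, so $\lambda_v^2=0$ by (ii). Hence $\lambda^1_v=\lambda^2_v$ at $u$. The difference $\lambda^1-\lambda^2$ is therefore an affine dependence supported on the affinely independent set $\tau$, so it is zero.

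Taking $\tau=\emptyset$ in (iii) proves (b). □

*Proof of Theorem 5.* We adapt the half-integral point argument of Chvátal et al. (1989) and Cornuéjols and Li (2002). Since $0\le f\le1$, we have $z\ge-1$ on $R$.

In the reflected code, the label of $[k-1,k]$ has the parity of $k-1$. The two segments meeting at $2j+1$ share their first $\ell-1$ digits. These digits form word $j+1$ of the reflected code of length $\ell-1$, which has the parity of $j$.

Set every $y_{ij}$ to $1$, and set the last digit for each coordinate $i\ge2$ to $0$. This leaves $L:=n(\ell-1)+1$ free binary variables. Their values $c\in\{0,1\}^L$ correspond bijectively to the edges

$$E_c=[k-1,k]\times\{(2j_2+1,\dots,2j_n+1)\},\qquad1\le k\le2^\ell,\quad0\le j_i<2^{\ell-1}.$$

By (6) and (7), both endpoints of $E_c$ are feasible for $c$. The number $|c|$ of ones in $c$ has the parity of $k-1+\sum_ij_i$, which is also the parity of $f$ at the left endpoint. Let $a_c$ and $b_c$ be the endpoints at which $f=0$ and $f=1$, respectively. Then $b_c-a_c=(-1)^{|c|}(1,0,\dots,0)$.

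Let $C$ be a subcube of $\{0,1\}^L$ of dimension at least one. In model 1, average the integer solutions at $a_c$ over $c\in C$. In model 2, average those at $b_c$. The two averages have the same $x$, because $\sum_{c\in C}(-1)^{|c|}=0$. They define a point $p_C\in R$ with $z=-1$. In both models the free binary variables are at the center of $C$.

We prove by induction that $p_C\in R^{(\dim C-1)}$. Let $\dim C\ge2$. The point $p_C$ is the midpoint of $p_{C'}$ and $p_{C''}$ for any opposite facets $C',C''$ of $C$, and these points lie in $R^{(\dim C-2)}$.

On points with $y^1=y^2$ and the fixed values above, a split $\phi$ is an integral affine function of $c$. So $\phi(p_C)$ is a multiple of $\frac12$. If it is not $\frac12$, then $p_C$ itself satisfies the disjunction. Otherwise some coordinate that varies on $C$ has a nonzero coefficient $\pi$. The two corresponding facet points have $\phi=(1\pm\pi)/2$, so both satisfy the disjunction. This completes the induction. The whole cube gives a point of $R^{(L-1)}$ with $z=-1$.

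For $n=1$ the same construction works in DLog, so both ranks are at least $\ell$. Theorem 2 gives the matching upper bound for Log. It carries over to DLog by S1, because aggregating the weights maps DLog into Log. □

For Theorems 6 and 7 we specialize Lemma EC.1. Let $R$ be the face of the linkage of the DCC models of $f$ and $-f$ on which $z^1=\lambda^1\cdot f$ and $z^2=-\lambda^2\cdot f$. Let $u_P$ be the point at which both models use $P$ with equal weights on its vertices. For a direction $w$, let $\nu(w)$ be the resulting change in $\lambda^1-\lambda^2$, and put

$$Z_r(T):=\{\nu(w):w\in W(R^{(r)},T)\}.$$

An *affine dependence* is a vector $\nu\in\mathbb R^{\mathcal V}$ with $\sum_v\nu_v=0$ and $\sum_v\nu_vv=0$. We denote the unit vectors of $\mathbb R^{\mathcal V}$ by $e_v$.

**Lemma EC.2.**

*(a) $Z_0(T)$ contains every affine dependence that is a linear combination of vectors $e_v-e_{v'}$ with $v$ and $v'$ in a common simplex of $T$.*

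*(b) If $\nu\in Z_r(T_0)+Z_r(T_1)$ for every partition of $T$, including those with an empty part, then $\nu\in Z_{r+1}(T)$.*

*(c) If $z\ge0$ on $R^{(r)}$, then $f$ is orthogonal to $Z_r(\mathcal P)$.*

*Proof.* For (a), all weights of simplices in $T$ are positive at $u_T$. We can therefore realize $\nu$ by moving weight within these simplices in model 1, which changes neither $x$ nor $y$.

For (b), first note that every point of $R$ with $\lambda^1=\lambda^2=\lambda$ lies in $H$. Indeed, it is a convex combination of the integer points at which the two models put all their weight on $(P,v)$ and $(P',v)$, with coefficients $\lambda^1_{P,v}\lambda^2_{P',v}/\lambda_v$ for $\lambda_v>0$.

Now choose $w\in W(R^{(r)},T)$ with $\nu(w)=\nu$. Given a partition, choose $w_i\in W(R^{(r)},T_i)$ with $\nu(w_0)+\nu(w_1)=\nu$. By (EC.2), $w-w_0-w_1\in W(R,T)$. This direction preserves $\lambda^1=\lambda^2$, so it lies in $W(H,T)$, and Lemma EC.1 applies.

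Part (c) holds because $z=0$ at $u_{\mathcal P}$ and the $z$-component of $w$ is $\nu(w)\cdot f$. □

*Proof of Theorem 6.* Put $k=\lceil n/2\rceil$ and take the points $(t,t^2,\dots,t^n)$ for $t=1,\dots,N$, with $N$ large. Let $\mathcal P$ be the triangulation given by the lower faces after lifting these points to height $t^{n+1}$.

Any $n+1$ of the points are affinely independent. Any $k$ of them, with parameters $t_1,\dots,t_k$, lie in a common simplex. This is because $t^{n+1-2k}\prod_i(t-t_i)^2$ is monic of degree $n+1$, is nonnegative for $t>0$, and vanishes there exactly at the $t_i$.

We claim that for each $j\ge1$ there is a number $M_j$, depending only on $n$ and $j$, with the following property. Suppose $U\subset\mathcal V$ and $T\subset\mathcal P$ satisfy:

- $|U|\ge M_j$;
- every $j$-subset of $U$ lies in a simplex of $T$;
- $U$ lies in one component of the graph formed by the edges of $T$.

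Then every affine dependence supported on $U$ belongs to $Z_{j-1}(T)$.

For $j=1$ this follows from Lemma EC.2(a). Let $j\ge2$. By linearity it suffices to consider a dependence $\nu$ whose support $C$ has at most $n+2$ elements. Fix a partition $T=T_0\cup T_1$. For each $v\in C$ and each $(j-1)$-subset $\tau$ of $U\setminus C$, choose $i(v,\tau)\in\{0,1\}$ such that $\{v\}\cup\tau$ lies in a simplex of $T_{i(v,\tau)}$.

This colors the sets $\tau$ with at most $2^{n+2}$ colors. If $M_j$ is large enough, Ramsey's theorem gives $U'\subset U\setminus C$ with $|U'|\ge\max\{M_{j-1},n+1,j\}$ on which $i(v,\tau)=i(v)$ does not depend on $\tau$. For each $v\in C$, the set $U'\cup\{v\}$ and the family $T_{i(v)}$ satisfy the three conditions for $j-1$.

Fix $n+1$ points of $U'$, and let $\beta^v\in\mathbb R^{\mathcal V}$ contain the affine coordinates of $v$ with respect to them. By induction, $e_v-\beta^v\in Z_{j-2}(T_{i(v)})$. The vector $\sum_v\nu_v\beta^v$ is an affine dependence on $n+1$ affinely independent points, so it is zero. Hence

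$$\nu=\sum_{v\in C}\nu_v(e_v-\beta^v)\in Z_{j-2}(T_0)+Z_{j-2}(T_1).$$

Lemma EC.2(b) now proves the claim.

Take $N\ge\max\{M_k,n+2\}$, $U=\mathcal V$ and $T=\mathcal P$. Then $Z_{k-1}(\mathcal P)$ contains all affine dependences. By Lemma EC.2(c), rank at most $k-1$ forces $f$ to be affine. □

*Proof of Theorem 7.* **Upper bounds.** Suppose $f$ is computed on $D$ by a ReLU network with $r$ hidden layers. Triangulate $D$ so that, on each simplex, the input of every neuron is affine and does not change sign. Link the DCC models of $f$ and $-f$ on this triangulation. By Lemma 1 and induction, the outputs of layer $h$ are coordinated after $h$ rounds. So $f$ is coordinated after $r$ rounds, which gives $z\ge0$ and $\rho(f)\le r$.

A ridge sum is computed with one hidden layer. A general $f$ is a maximum of minima of affine functions on $D$ (Ovchinnikov 2002), so it extends to a continuous piecewise linear function on $\mathbb R^n$. The theorem of Brunck et al. (2026) then gives $\rho(f)\le2$.

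**Rank one implies a ridge sum.** Suppose some binary linear models have a linkage of rank at most one. The sets $X_{P,y}$ from the proof of Theorem 3 are now finitely many polytopes covering $D$. Choose a new triangulation $\mathcal P$ in which every simplex lies in one of them.

For each simplex, lift its vertices to each of the two models, using the binary vector of that polytope and the values $f(v)$ and $-f(v)$. Taking combinations of these lifts with the weights $\lambda^i_{P,v}$ maps the set $R$ of Lemma EC.2 into the given linkage. This map preserves $z$ and satisfies S1. Hence $z\ge0$ on $R^{(1)}$.

By parts (b) and (c) of Lemma EC.2, $f$ is orthogonal to the intersection of the spaces $Z_0(T_0)+Z_0(T_1)$ over all partitions of $\mathcal P$. So $f$ is a finite sum of functions $g$, each orthogonal to both $Z_0(T_0)$ and $Z_0(T_1)$ for some partition.

Consider one such $g$, two simplices $P,P'\in T_i$ and a vector $s\in\mathbb R^n$. There is a vector $\nu^P$ supported on the vertices of $P$ with $\sum_v\nu^P_v=0$ and $\sum_v\nu^P_vv=s$, and likewise for $P'$. By Lemma EC.2(a), $\nu^P-\nu^{P'}\in Z_0(T_i)$. Thus $g$ has the same derivative in direction $s$ on $P$ and $P'$.

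It follows that $g$ has at most two gradients, say $a$ and $a'$. The function $g(x)-a\cdot x$ is constant along every segment of $D$ orthogonal to $a'-a$. Since $D$ is convex, it is a continuous piecewise linear function of $(a'-a)\cdot x$. Each $g$ is therefore a ridge sum, and so is $f$. □

*Proof of Proposition 1.* By lower semicontinuity, the cost of $\lambda_{P,v}$ is at least $f(v)$. So the extended model satisfies (4), and equality of the weights again implies sharpness. The model can still branch on every function that does not change sign on a simplex. Hence the proof of Theorem 4(a) applies unchanged. For $n=1$, Lemma 1 coordinates $(x-d)^+$ for every breakpoint $d$ in one round, and these functions together with the constants span $\mathbb R^{\mathcal V}$.

In the proof of Theorem 4(b), let the decompositions range over families of faces. Only the case $k=n$ of (iii) changes. The faces containing $\tau$ are now its convex hull and at most two $n$-simplices. Decomposing by one of these $n$-simplices leaves $\lambda^1$ supported on the vertices of a single simplex at each of the two points, so (i) applies as before. □
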